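\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Glin}{\Gamma_{\mathrm{lin}}}

\title{The list size guaranteed by achieving capacity\\ on the binary erasure channel}
\author{Claude}
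\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
For every rate $0<R<1$ and every $0<\eps<1/2$, we determine the smallest list size exponent that suffices on the binary symmetric channel BSC$(\eps)$ for all binary codes achieving capacity on the erasure channel. It is always positive, and for each rate one nonlinear family attains it for all $\eps$ at once. It equals the information-theoretic optimum exactly when $4\eps(1-\eps)\ge 1-R$. Outside this range, the exponent for linear codes is shown to be strictly smaller, and to vanish at least quadratically at the Bhattacharyya threshold. We also find all parameters for which linear codes are guaranteed the optimal exponent. For the remaining parameters, the exact exponent for linear codes is left open.
\end{abstract}

This note is about how well a code that is good on the BEC must perform on the BSC. We start with two entropy inequalities. Throughout, $0<\eps<1/2$, $z:=2\sqrt{\eps(1-\eps)}$ and $p*\eps:=p(1-\eps)+(1-p)\eps$. We write $h$, $h_q$ and $d$ for the binary entropy, Rényi entropy and relative entropy (see Section~\ref{sec:prelim}). For $0<\lambda<1$, let
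\begin{align*}
\Lambda(\lambda,\eps)&:=h(\eps)+\max_{0\le p\le 1/2}\big[\lambda h(p)-h(p*\eps)\big]\;,\\
\Lambda^*(\lambda,\eps)&:=h(\eps)+\inf_{\substack{q>1\\0<\eps'<1/2}}
\Big\{\frac{q}{q-1}\,d(\eps\|\eps')+\max_{0\le p\le1/2}\big[\lambda h_q(p)-h_q(p*\eps')\big]\Big\}\;.
\end{align*}

\begin{theorem}\label{thm:entropy}
Let $X$ be uniform over a linear code in $\bbF_2^n$, and let $0<\eta<1$. Write $Y_{\BSC}$ and $Y_{\BEC}$ for the outputs of BSC$(\eps)$ and BEC$(\eta)$ on input $X$.
\begin{enumerate}
\item We have
\[H(X|Y_{\BSC})\le\Lambda^*(1-\eta,\eps)\,n+H(X|Y_{\BEC})\;,\]
and $\Lambda^*(1-\eta,\eps)<\Lambda(1-\eta,\eps)$ whenever $4\eps(1-\eps)<\eta$.
\item If $\eta\le z$, then
\[H(X|Y_{\BSC})\le\frac{6(\sqrt z-\sqrt\eta)^2}{1-z}\,n+H(X|Y_{\BEC})\;.\]
\end{enumerate}
\end{theorem}

For $4\eps(1-\eps)\ge\eta$ and arbitrary $X$, Hązła~\cite{Haz22} derived such an inequality, with constant $h(\eps)-\eta$, from a theorem of Samorodnitsky~\cite{Sam16}. Kougang-Yombi and Hązła~\cite{KH24} extended it to all $\eta$, with constant $\Lambda(1-\eta,\eps)$. For linear codes, part~1 improves their constant at every point outside the range of~\cite{Haz22}. The case $\eta=z$ of part~2 is the recent inequality of Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU26}. For $\eta<z$ their inequality directly gives the constant $z-\eta$, which part~2 replaces with one of order $(z-\eta)^2$.

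Our main subject is list decoding. A family $\{C_n\}$ of binary codes with growing blocklengths $n$ has rate $R$ if $\frac1n\log|C_n|\to R$. The transmitted word $X$ is uniform over $C_n$. A decoder with list size $k$ maps each $y\in\bbF_2^n$ to a set $D(y)$ of at most $k$ codewords.

\begin{definition}[Guaranteed list exponent]
As in~\cite{Haz22}, a family of rate $R$ \emph{achieves capacity on the BEC} if $H(X|Y_{\BEC})=o(n)$ on BEC$(\eta_n)$ for some $\eta_n\to1-R$. Let $\Gamma(R,\eps)$ be the infimum of those $\gamma$ for which every such family has decoders with list size $2^{\gamma n+o(n)}$ and $\Pr[X\notin D(Y_{\BSC})]\to0$ on BSC$(\eps)$. Define $\Glin(R,\eps)$ in the same way, using only families of linear codes.
\end{definition}

No family of rate $R$ can do better than the exponent $\max\{0,R-1+h(\eps)\}$, see~\cite{RS22}. The list decoding theorem of~\cite{Haz22} says that $\Gamma(R,\eps)=R-1+h(\eps)$ when $4\eps(1-\eps)>1-R$. We find $\Gamma$ for all parameters.

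\begin{theorem}\label{thm:general}
For all $0<R<1$ and $0<\eps<1/2$ we have $\Gamma(R,\eps)=\Lambda(R,\eps)$. More precisely:
\begin{enumerate}
\item Every family of binary codes of rate $R$ that achieves capacity on the BEC has decoders with list size $2^{\Lambda(R,\eps)n+o(n)}$ such that $\Pr[X\notin D(Y_{\BSC})]\to0$.
\item For each $R$ there is one family of rate $R$ that achieves capacity on the BEC, even with vanishing block error probability for every codeword, and has the following property. For every $0<\eps<1/2$, every $\delta>0$ and all decoders with list size at most $2^{(\Lambda(R,\eps)-\delta)n}$,
\[\lim_{n\to\infty}\Pr[X\in D(Y_{\BSC})]=0\;.\]
\end{enumerate}
\end{theorem}

The exponent $\Lambda(R,\eps)$ is always positive, and it equals $R-1+h(\eps)$ if and only if $4\eps(1-\eps)\ge1-R$ (Claim~\ref{cl:shape}). Hence the range in~\cite{Haz22} extends to its boundary and no further. Moreover, the family in part~2 needs exponential lists at every fixed positive noise level. So the unique decoding theorems for linear codes in~\cite{HSS21,HKMU26} have no analogue for general codes, with any threshold.\footnote{A nonlinear code of length $32$ violating the inequality with $\eta=z$ is given in~\cite{HKMU26}.}

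The closest earlier result is in~\cite{KH24}, where list size $2^{(\Lambda+\delta)n}$ is shown to give vanishing error for codes that are linear and transitive. For general codes, that paper obtains an error probability bounded away from one. Part~1 removes both assumptions, and part~2 supplies the matching lower bound. For linear codes, transitive or not, Theorem~\ref{thm:entropy} gives a smaller exponent.

\begin{theorem}\label{thm:linear}
Let $0<R<1$, $0<\eps<1/2$ and $\eta:=1-R$.
\begin{enumerate}
\item If $z^2<\eta<z$, then
\[
\max\{0,R-1+h(\eps)\}<\Glin(R,\eps)\le
\min\Big\{\Lambda^*(R,\eps),\ \frac{6(\sqrt z-\sqrt\eta)^2}{1-z}\Big\}<\Gamma(R,\eps)\;.
\]
Otherwise, $\Glin(R,\eps)=\max\{0,R-1+h(\eps)\}$.
\item If $\eta^2\le\eps\le\eta/2$, then both $\Glin(R,\eps)$ and $\Lambda^*(R,\eps)$ equal $\eps\log(\eps/\eta^2)+O(\eps)$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

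The value of $\Glin$ for $\eta<z^2$ comes from~\cite{Haz22}, and the fact that $\Glin=0$ exactly when $\eta\ge z$ comes from~\cite{HKMU26}. The new statements in part~1 are the upper bounds and the strict inequality $\Glin>R-1+h(\eps)$. Since $z^2=4\eps(1-\eps)$, the latter shows that the threshold of~\cite{Haz22} is sharp even for linear codes. An upper bound of the shape in part~2 is recorded for Reed--Muller codes in~\cite{RS22}; the point here is the matching lower bound. We do not determine $\Glin$ exactly for $z^2<\eta<z$.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for base two and $\ln$ for base $e$. Entropies are in bits unless stated otherwise. For $q>1$, the Rényi entropy is $H_q(X):=-\frac1{q-1}\log\sum_x\Pr[X=x]^q$. Relative entropy is denoted by $\mathrm{KL}(\cdot\|\cdot)$. The functions $h$, $h_q$ and $d$ are $H$, $H_q$ and $\mathrm{KL}$ evaluated on Bernoulli distributions. We put $\theta:=1-2\eps$, so that $\theta^2=1-z^2$. The notation $S\sim\lambda$ means that $S$ contains each element of $[n]$ independently with probability $\lambda$.

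We use McDiarmid's inequality~\cite{McD89}. It says that if a function of $n$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(nb^2))$. The same holds for the lower tail.

The shape of the function defining $\Lambda$ is known, see~\cite{Nai10,KH24}. We prove the part that we need.

\begin{claim}\label{cl:shape}
Let $f(p):=h(\eps)+\lambda h(p)-h(p*\eps)$. Its maximum $\Lambda(\lambda,\eps)$ over $[0,1/2]$ is positive and $1$-Lipschitz in $\lambda$. If $\theta^2\le\lambda$, the maximum is $f(1/2)=\lambda-1+h(\eps)$. If $\theta^2>\lambda$, it is attained at a unique point, which lies in $(0,1/2)$.
\end{claim}

\begin{proof}
The Lipschitz property follows from $0\le h\le1$. Positivity follows from $f(0)=0$ and $f'(0^+)=+\infty$. With $m:=1-2p$, the Taylor series of $h$ gives
\[f(p)-f(1/2)=\frac1{\ln2}\sum_{j\ge1}\frac{(\theta^{2j}-\lambda)m^{2j}}{2j(2j-1)}\;.\]
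If $\theta^2\le\lambda$, no term is positive. Otherwise the sum is positive for small $m>0$, so all maximizers are interior. Let $j_0$ be the last index with $\theta^{2j_0}>\lambda$. The derivative of the series in $m$, divided by $m^{2j_0}$, is strictly decreasing on $(0,1)$. Hence it has at most one zero.
\end{proof}

For $X$ uniform over a code $C$, we write $P(x|y)$ for the posterior probability of $x$ given the output $y$. For $W\in\{\BSC,\BEC\}$ and $x\in C$, let
\[\sigma_W(x):=\EE\Big[\log\frac1{P(x|Y_W)}\;\Big|\;X=x\Big]\;.\]
Thus $\sigma_W\ge0$ and $\EE\sigma_W(X)=H(X|Y_W)$.

\begin{claim}\label{cl:concentration}
Let $b_\eps:=2\log\frac{1-\eps}{\eps}$ and $0<\delta<1$. Given $X=x$, the variable $\log(1/P(x|Y_{\BSC}))$ exceeds $\sigma_{\BSC}(x)$ by $b_\eps\sqrt{n\ln(1/\delta)}$ or more with probability at most $\delta$, and likewise for the lower tail. If $C$ is linear, then $\sigma_{\BSC}(x)=H(X|Y_{\BSC})$ for every $x\in C$.
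\end{claim}

\begin{proof}
For a noise vector $w$,
\[\frac1{P(x|x+w)}=\sum_{x'\in C}\Big(\frac\eps{1-\eps}\Big)^{\wt(x'+x+w)-\wt(w)}\;.\]
Flipping a bit of $w$ changes each exponent by at most two, so McDiarmid's inequality applies to the logarithm. For linear $C$, the sum does not depend on $x$.
\end{proof}

\section{Two known inequalities}

We build on one inequality from~\cite{KH24} and one from~\cite{HKMU26}. Both have short proofs, which we include. The first extends the tensorization of the more capable order of Körner and Marton~\cite{KM77a}.

\begin{proposition}[Proposition~2.4 and Claim~2.6 in~\cite{KH24}]\label{prop:kh}
For every random variable $X\in\bbF_2^n$ and $0<\eta<1$, the outputs of BSC$(\eps)$ and BEC$(\eta)$ satisfy
\[H(X|Y_{\BSC})\le\Lambda(1-\eta,\eps)n+H(X|Y_{\BEC})\;.\]
\end{proposition}

\begin{proof}
Replace the BEC outputs by BSC outputs one at a time. At step $i$, let $V$ be the current outputs on the other coordinates and let $p:=\Pr[X_i=1|V]$. The conditional entropy of $X$ grows by
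\[I(X_i;Y_{\BEC,i}|V)-I(X_i;Y_{\BSC,i}|V)=\EE\big[(1-\eta)h(p)-h(p*\eps)+h(\eps)\big]\le\Lambda(1-\eta,\eps)\;.\qedhere\]
\end{proof}

\begin{proposition}[From the proof of Lemma~2 in~\cite{HKMU26}]\label{prop:hkmu}
Let $\ell>0$, and let $w$ have the law $\mu(w)\propto e^{-2\ell\wt(w)}$ on an affine subspace of $\bbF_2^T$, where $T$ is finite. Put $U_i:=\EE(-1)^{w_i}$. Then $\sum_{i\in T}(U_i-U_i^{2j+1})\ge0$ for every integer $j\ge1$.
\end{proposition}

\begin{proof}
The sum $w'$ of $2j+1$ independent copies of $w$ lies in the same affine subspace, and $\EE(-1)^{w_i'}=U_i^{2j+1}$. We have $-\EE\log\mu(w')\ge H(w')\ge H(w)=-\EE\log\mu(w)$. Therefore $\EE\wt(w')\ge\EE\wt(w)$, which is the assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}

For part~1, we use that all Rényi entropies of a projection of a linear code coincide. This lets us raise the order $q$ at no cost on the erasure side. The first step is a version of Samorodnitsky's norm inequalities~\cite{Sam19,Sam20} in which $\lambda$ is arbitrary and the additive term is adjusted to it.

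\begin{claim}\label{cl:renyi}
Let $q>1$, $0<\lambda<1$ and $c:=\min_p[h_q(p*\eps')-\lambda h_q(p)]$. If $X\in\bbF_2^n$ is a random variable and $Z'$ is an independent iid $\Ber(\eps')$ vector, then
\[H_q(X+Z')\ge cn+\EE_{S\sim\lambda}H_q(X_S)\;.\]
\end{claim}

\begin{proof}
By the definition of $c$ and homogeneity, all $a,b\ge0$ satisfy
\[\big((1-\eps')a+\eps'b\big)^q+\big(\eps'a+(1-\eps')b\big)^q\le2^{-(q-1)c}(a^q+b^q)^\lambda(a+b)^{q(1-\lambda)}\;.\]
Suppose $(X_i,V)$ is independent of $Z_i'$. Take $a=\Pr[X_i=0,V=v]$ and $b=\Pr[X_i=1,V=v]$, sum over $v$, and apply Hölder's inequality. This gives
\[H_q(X_i+Z_i',V)\ge c+\lambda H_q(X_i,V)+(1-\lambda)H_q(V)\;.\]
Apply this for $i=1,\dots,n$ in turn, with $V=(X_S,(X+Z')_{>i})$ for each $S\subseteq[i-1]$.
\end{proof}

Next we check that a small increase of $q$, together with a suitable change of the noise, is a strict gain.

\begin{claim}\label{cl:strict}
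If $\theta^2>\lambda$, then $\Lambda^*(\lambda,\eps)<\Lambda(\lambda,\eps)$.
\end{claim}

\begin{proof}
We work in nats, which rescales both sides equally. Let $v(p):=p(1-p)h'(p)^2$, extended continuously by $v(0)=0$. As $t\to0^+$,
\[h_{1+t}(p)=h(p)-\tfrac t2v(p)+O(t^2)\;.\]
This is uniform in $p$, because the third derivative of $t\mapsto\ln(p^{1+t}+(1-p)^{1+t})$ is bounded for $p,t\in[0,1]$.

Fix $s$ and take $q=1+t$ and $\eps'=\eps+st$. Then $p*\eps'=p*\eps+(1-2p)st$ and $d(\eps\|\eps')=s^2t^2/(2\eps(1-\eps))+O(t^3)$. With $f$ as in Claim~\ref{cl:shape}, we get
\begin{equation}\label{eq:perturb}
\Lambda^*(\lambda,\eps)\le\max_{0\le p\le1/2}\big[f(p)+tG(p)\big]+O(t^2)\;,
\end{equation}
where
\[G(p):=\frac{s^2}{2\eps(1-\eps)}-s(1-2p)h'(p*\eps)+\frac{v(p*\eps)-\lambda v(p)}2\;.\]

Let $p_0\in(0,1/2)$ be the unique maximizer of $f$, and let $r_0:=p_0*\eps$. Choose $s:=\eps(1-\eps)(1-2p_0)h'(r_0)$. We have the identity
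\[r_0(1-r_0)-\eps(1-\eps)(1-2p_0)^2=p_0(1-p_0)\;,\]
and $f'(p_0)=0$ says that $\lambda h'(p_0)=\theta h'(r_0)$. Consequently,
\[G(p_0)=\frac{p_0(1-p_0)}2\Big(h'(r_0)^2-\lambda h'(p_0)^2\Big)
=\frac{p_0(1-p_0)}2\,h'(r_0)^2\Big(1-\frac{\theta^2}\lambda\Big)<0\;.\]
By continuity, $G\le G(p_0)/2$ on a neighborhood of $p_0$. Outside it, $f$ is bounded away from its maximum and $G$ is bounded. So for small $t>0$, the right side of~\eqref{eq:perturb} is at most $\Lambda(\lambda,\eps)+tG(p_0)/2+O(t^2)<\Lambda(\lambda,\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}, part 1]
Fix $q>1$ and $0<\eps'<1/2$, and let $\lambda:=1-\eta$. Let $Q$ and $Q'$ be the laws of $Y_{\BSC}$ and $X+Z'$. By Jensen's inequality,
\[-(q-1)H_q(Q')=\log\EE_{y\sim Q}\frac{Q'(y)^q}{Q(y)}\ge-(q-1)H(Q)-q\,\mathrm{KL}(Q\|Q')\;.\]
By data processing, $\mathrm{KL}(Q\|Q')\le n\,d(\eps\|\eps')$. Hence
\[H(Y_{\BSC})\ge H_q(X+Z')-\frac q{q-1}\,d(\eps\|\eps')\,n\;.\]
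Each $X_S$ is uniform over a subspace, so $\EE_SH_q(X_S)=\EE_SH(X_S)=H(X)-H(X|Y_{\BEC})$. Claim~\ref{cl:renyi} now gives
\begin{align*}
H(X|Y_{\BSC})&=H(X)+h(\eps)n-H(Y_{\BSC})\\
&\le\Big(h(\eps)+\frac q{q-1}\,d(\eps\|\eps')-c\Big)n+H(X|Y_{\BEC})\;.
\end{align*}
Take the infimum over $q$ and $\eps'$. The strict inequality is Claim~\ref{cl:strict}.
\end{proof}

For part~2 we use the channels from the interpolation in~\cite{HKMU26}. Let $\zeta>0$ and $\ell\ge0$ satisfy $\zeta\cosh\ell\le1$. With probability $1-\zeta\cosh\ell$, the channel $W_{\zeta,\ell}$ outputs its input together with a flag. It outputs the correct bit without a flag with probability $\zeta e^\ell/2$, and the wrong bit without a flag with probability $\zeta e^{-\ell}/2$. Thus $W_{\eta,0}$ is equivalent to BEC$(\eta)$, and $W_{z,\ell_0}$ is BSC$(\eps)$, where $\cosh\ell_0=1/z$.

Let $Y$ be the output of $W_{\zeta,\ell}$ on input $X$, and let $F(\zeta,\ell):=H(X|Y)/n$, measured in nats. It is shown in~\cite{HKMU26} that $\partial_\ell F\le0$. We strengthen this as follows.

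\begin{lemma}\label{lem:pde}
If $X$ is uniform over a linear code and $\ell>0$, then
\[\partial_\ell F\le-\frac{\zeta\sinh\ell}{4\cosh^2\ell}\,(\partial_\zeta F)^2\;.\]
\end{lemma}

\begin{proof}
We first compute the two derivatives. Consider pairs $(i,y)$, where $y$ is a value of the outputs $Y_{\sim i}$ outside coordinate $i$ that is consistent with both values of $X_i$. Define $\omega=\omega(i,y)>0$ and $L=L(i,y)$ by
\[\Pr[X_i=0,Y_{\sim i}=y]=\tfrac\omega2e^L\;,\qquad\Pr[X_i=1,Y_{\sim i}=y]=\tfrac\omega2e^{-L}\;.\]
For a function $\psi$ on the reals, put
\[\langle\psi\rangle:=\frac\zeta{2n}\sum_{(i,y)}\omega\cdot\big(\psi(\ell+L)+\psi(\ell-L)\big)\;.\]
Let $T$ be the set of unflagged coordinates, and for $i\in T$ let $U_i:=2\Pr[X_i=Y_i|Y]-1$. The two unflagged values of $Y_i$ occur together with $y$ with probabilities $\frac{\zeta\omega}2\cosh(\ell\pm L)$, and they give $U_i=\tanh(\ell\pm L)$. Values of $Y_{\sim i}$ that determine $X_i$ give $U_i=\pm1$.

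A bit with bias $\tanh x$ has entropy $\ln(2\cosh x)-x\tanh x$. Therefore
\[H(X_i|Y)=\frac\zeta2\sum_y\omega\cdot\big(\phi(\ell+L)+\phi(\ell-L)\big)\;,\qquad\phi(x):=\cosh x\,\ln(2\cosh x)-x\sinh x\;.\]
Conditioning on $T$ shows that $H(X|Y)$ is a smooth function of the parameters of the $n$ individual channels. In $H(X|Y)=H(X_i|Y)+H(X|X_i,Y_{\sim i})$, the last term does not depend on channel $i$, and neither do $\omega(i,y)$ and $L(i,y)$. Differentiating in one channel at a time,
\begin{equation}\label{eq:derivatives}
\zeta\,\partial_\zeta F=\langle\phi\rangle\;,\qquad\partial_\ell F=\langle\phi'\rangle\;.
\end{equation}

For $j\ge1$, let $\psi_j(x):=\sinh x\,(1-\tanh^{2j}x)$ and $a_j:=\langle\psi_j\rangle$. We claim that
\begin{equation}\label{eq:aj}
0\le a_j\le\zeta\sinh\ell\;.
\end{equation}
Indeed, $a_j=\frac1n\EE\sum_{i\in T}(U_i-U_i^{2j+1})$. Since the code is linear, the law of the noise $X_T+Y_T$ given $Y$ has the form in Proposition~\ref{prop:hkmu}. This proves the lower bound. The function $\sinh x\tanh^{2j}x$ is odd and increasing, so its bracket is nonnegative. Hence
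\[a_j\le\langle\sinh\rangle=\frac{\zeta\sinh\ell}n\sum_{(i,y)}\omega\cosh L\le\zeta\sinh\ell\;,\]
where we used $\omega\cosh L=\Pr[Y_{\sim i}=y]$.

Direct differentiation gives $\phi'(x)=\sinh x\,\ln(2\cosh x)-x\cosh x$ and $\phi''=\phi-1/\cosh$. So the odd function $\Psi(x):=\phi'(x)+\arcsin(\tanh x)$ satisfies $\Psi'=\phi$. Fix $L$ and let $g(t):=\phi(L+t)+\phi(L-t)$. Since $g'(0)=0$ and $(g'\cosh-g\sinh)'=(g''-g)\cosh\le0$, the ratio $g/\cosh$ is nonincreasing on $[0,\infty)$. Thus
\[\Psi(\ell+L)+\Psi(\ell-L)=\int_0^\ell g(t)\,dt\ge g(\ell)\tanh\ell\;.\]
As $\phi$ is even, summing over $(i,y)$ yields
\begin{equation}\label{eq:psi-lower}
\langle\Psi\rangle\ge\langle\phi\rangle\tanh\ell\;.
\end{equation}

We now expand $\phi'$ and $\Psi$ in the functions $\psi_j$. Put $u:=\tanh x$ and $c_j:=\frac1{2j(2j+1)}$, so that $\sum_{j\ge1}c_j=1-\ln2$. Then
\[-\frac{\phi'(x)}{\cosh x}=\artanh u-u\ln2+\frac u2\ln(1-u^2)=\sum_{j\ge1}c_j(u-u^{2j+1})\;.\]
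That is, $-\phi'=\sum_jc_j\psi_j$. Next, use the series $\arcsin u/\sqrt{1-u^2}=\sum_{j\ge0}\beta_ju^{2j+1}$, where $\beta_0=1$ and $\beta_j=\frac{2j}{2j+1}\beta_{j-1}$. By induction $\beta_j\le(j+1)^{-1/2}$, and in particular $\beta_j\to0$. Multiplying the series by $(1-u^2)\cosh x$ gives
\[\arcsin(\tanh x)=\sum_{j\ge1}(\beta_{j-1}-\beta_j)\psi_j(x)=\sum_{j\ge1}2j\beta_{j-1}c_j\psi_j(x)\;.\]
Hence $\Psi=\sum_j(2j\beta_{j-1}-1)c_j\psi_j$, where $2j\beta_{j-1}-1\le2\sqrt j-1\le2\sqrt{j-1/2}$.

Let $s:=-\partial_\ell F=\sum_jc_ja_j\ge0$. By~\eqref{eq:aj} and $c_j\le\int_{j-1/2}^{j+1/2}\frac{dx}{4x^2}$, for every $\kappa>0$,
\begin{align*}
\langle\Psi\rangle&\le\kappa s+\zeta\sinh\ell\sum_{j\ge1}c_j\big(2\sqrt{j-1/2}-\kappa\big)_+\\
&\le\kappa s+\zeta\sinh\ell\int_{\kappa^2/4}^\infty\frac{2\sqrt x-\kappa}{4x^2}\,dx
=\kappa s+\frac{\zeta\sinh\ell}\kappa\;.
\end{align*}
Taking the infimum over $\kappa$ and using~\eqref{eq:derivatives} and~\eqref{eq:psi-lower}, we get
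\[0\le\zeta\,(\partial_\zeta F)\tanh\ell\le2\sqrt{s\zeta\sinh\ell}\;.\]
Squaring proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}, part 2]
Let $b:=(\sqrt z-\sqrt\eta)/(1-z)$, and for $0\le\ell\le\ell_0$ define $\zeta(\ell)$ by
\[\sqrt{\zeta(\ell)}=\sqrt\eta+b\Big(1-\frac1{\cosh\ell}\Big)\;.\]
Then $\zeta$ is nondecreasing, $\zeta(0)=\eta$ and $\zeta(\ell_0)=z$. So $\zeta\cosh\ell\le1$ along the whole path. Put $\tau:=\sinh\ell/\cosh^2\ell$ and $\xi:=\sqrt\zeta\,\partial_\zeta F$. Since $\zeta'=2b\tau\sqrt\zeta$, Lemma~\ref{lem:pde} gives
\[\frac{d}{d\ell}F(\zeta(\ell),\ell)\le\tau\Big(2b\xi-\frac{\xi^2}4\Big)\le4b^2\tau\;.\]
As $\int_0^{\ell_0}\tau\,d\ell=1-z$, we obtain $F(z,\ell_0)-F(\eta,0)\le4b^2(1-z)$. To pass to bits, note that $4/\ln2<6$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

For a nonlinear code, a bound on $H(X|Y_{\BSC})$ is only an average over codewords. It could hide a constant fraction of codewords that need much longer lists. We rule this out by applying Proposition~\ref{prop:kh} to a tilted distribution on the code.

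\begin{claim}\label{cl:tilt}
Let $X$ be uniform over any code $C\subseteq\bbF_2^n$, and let $0<\eta<1$. For the channels BSC$(\eps)$ and BEC$(\eta)$,
\[\EE 2^{\sigma_{\BSC}(X)-\sigma_{\BEC}(X)}\le2^{\Lambda(1-\eta,\eps)n}\;.\]
\end{claim}

\begin{proof}
Let $P$ be the uniform law on $C$ and $Q$ any other law on $C$. Write $H_Q$ for entropies under the input law $Q$, and $QW$, $PW$ for the output laws. For either channel $W$,
\[\EE_{x\sim Q}\sigma_W(x)=H_Q(X|Y_W)+\mathrm{KL}(Q\|P)-\mathrm{KL}(QW\|PW)\;.\]
Since $0\le\mathrm{KL}(QW\|PW)\le\mathrm{KL}(Q\|P)$, Proposition~\ref{prop:kh} implies
\[\EE_{x\sim Q}\big[\sigma_{\BSC}(x)-\sigma_{\BEC}(x)\big]-\mathrm{KL}(Q\|P)\le\Lambda(1-\eta,\eps)n\;.\]
For $Q(x)\propto2^{\sigma_{\BSC}(x)-\sigma_{\BEC}(x)}$, the left side equals $\log\EE2^{\sigma_{\BSC}(X)-\sigma_{\BEC}(X)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 1]
Let $H_n:=H(X|Y_{\BEC})=o(n)$ on BEC$(\eta_n)$, where $\eta_n\to1-R$. For $0<\delta<1$, define $k$ by
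\[\log k=\Lambda(1-\eta_n,\eps)n+\frac{H_n}\delta+\log\frac1\delta+b_\eps\sqrt{n\ln(1/\delta)}\;.\]
Let $D(y):=\{x:P(x|y)\ge1/k\}$. This set has at most $k$ elements. Consider the three inequalities
\begin{align*}
\sigma_{\BEC}(X)&\le H_n/\delta\;,\\
\sigma_{\BSC}(X)-\sigma_{\BEC}(X)&\le\Lambda(1-\eta_n,\eps)n+\log(1/\delta)\;,\\
\log\big(1/P(X|Y_{\BSC})\big)-\sigma_{\BSC}(X)&\le b_\eps\sqrt{n\ln(1/\delta)}\;.
\end{align*}
Each fails with probability at most $\delta$: the first by Markov's inequality, the second by Markov's inequality and Claim~\ref{cl:tilt}, and the third by Claim~\ref{cl:concentration}. When all three hold, $X\in D(Y_{\BSC})$. So the error probability is at most $3\delta$. Take $\delta:=\sqrt{(H_n+1)/n}\to0$. By Claim~\ref{cl:shape}, $\log k=\Lambda(R,\eps)n+o(n)$.
\end{proof}

For part~2 we use superposition coding~\cite{Cov72}, a classical tool for comparing one code across two channels (see also~\cite{KM77b}). We let the number of layers grow. As a result, for every $p$ at once, the code splits into clusters of radius about $pn$ with about $2^{Rh(p)n}$ codewords each.

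Let $n$ be large, $J:=\lfloor n^{1/5}\rfloor$ and $M:=\lfloor2^{Rn/J}\rfloor$. For $0\le i\le J$,
\begin{equation}\label{eq:M}
Rni/J-J\le\log M^i\le Rni/J\;.
\end{equation}
Define $0=p_0<\dots<p_J=1/2$ by $h(p_i)=i/J$, and define $\rho_i\in(0,1/2]$ by $p_{i-1}*\rho_i=p_i$. Take the complete $M$-ary tree with leaves at height $0$ and root at height $J$. Give each vertex $v$ a label $u(v)\in\bbF_2^n$ as follows. The root has label $0$. A child of a vertex of height $i$ gets the label of its parent plus a fresh iid $\Ber(\rho_i)$ vector.

If $v$ is a leaf and $v_i$ is its ancestor of height $i$, then $N_i(v):=u(v)+u(v_i)$ is iid $\Ber(p_i)$. Let $S\sim R+n^{-1/10}$ be an independent set of unerased coordinates. Call a leaf $v$ \emph{ambiguous} if $u(v')_S=u(v)_S$ for some other leaf $v'$.

\begin{claim}\label{cl:ambiguous}
Over the random labels and $S$, each leaf is ambiguous with probability $O(n^{-1/5})$.
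\end{claim}

\begin{proof}
Fix a leaf $v$. For $1\le i\le J$, let $2^{-G_i}$ be the probability that the iid $\Ber(p_i)$ law assigns to the string $N_i(v)_S$. Then $G_i$ is a sum of $n$ independent terms, and its mean is $(R+n^{-1/10})ni/J$. Its variance is at most $3n$, since $x\log^2x\le3/2$ on $[0,1]$. By~\eqref{eq:M}, the mean is at least $\log M^i+n^{7/10}$. By Chebyshev's inequality and a union bound,
\begin{equation}\label{eq:Gi}
G_i\ge\log M^i+n^{7/10}/2\qquad\text{for all }1\le i\le J\;,
\end{equation}
except with probability at most $12Jn^{-2/5}\le12n^{-1/5}$.

Condition on $S$ and on the labels along the path from the root to $v$, and assume~\eqref{eq:Gi}. Fewer than $M^i$ leaves $v'$ have $v_i$ as their lowest common ancestor with $v$. For each of them, $u(v')+u(v_i)$ is still iid $\Ber(p_i)$, so $u(v')_S=u(v)_S$ has probability $2^{-G_i}$. Hence $v$ is ambiguous with conditional probability at most $J2^{-n^{7/10}/2}$.
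\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 2]
Given the labels, call a leaf $v$ \emph{good} if $\Pr_S[v\text{ is ambiguous}]\le n^{-1/10}$ and $\wt(N_i(v))\le p_in+n^{2/3}$ for all $i$. By Claim~\ref{cl:ambiguous} and the inequalities of Markov and Hoeffding, each leaf is good with probability $1-o(1)$. Fix labels for which at least half of the leaves are good, and let $C_n$ be the set of labels of the good leaves.

These labels are distinct, since a leaf with a repeated label is always ambiguous. So $M^J/2\le|C_n|\le M^J$, and the family has rate $R$. On BEC$(1-R-n^{-1/10})$, every codeword is uniquely determined except with probability $n^{-1/10}$. In particular $H(X|Y_{\BEC})\le n^{9/10}$, and the family achieves capacity. Note that the construction does not involve $\eps$.

Now fix $\eps$. Let $p$ attain the maximum in $\Lambda(R,\eps)$, and let $i:=\lceil Jh(p)\rceil$. Then $p_i\to p$, and $M^i\ge2^{Rh(p)n-J}$ by~\eqref{eq:M}. Let $\mathcal T$ be the union of the Hamming balls of radius $(p_i*\eps)n+2n^{2/3}$ around the labels at height $i$. By the volume bound for Hamming balls,
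\[|\mathcal T|\le M^{J-i}\,2^{h(p*\eps)n+o(n)}\;.\]
Write $Y_{\BSC}=X+Z$. If $X=u(v)$ for a good leaf $v$, then $Y_{\BSC}+u(v_i)=N_i(v)+Z$ has independent coordinates and expected weight at most $(p_i*\eps)n+n^{2/3}$. By Hoeffding's inequality, with probability $1-o(1)$ we have both $Y_{\BSC}\in\mathcal T$ and $\wt(Z)\ge\eps n-n^{2/3}$.

Each pair $(x,y)$ with $\wt(x+y)\ge\eps n-n^{2/3}$ has probability at most $2^{-h(\eps)n+o(n)}/|C_n|$. For a decoder with list size $k$, at most $k|\mathcal T|$ pairs satisfy $y\in\mathcal T$ and $x\in D(y)$. Therefore
\[\Pr[X\in D(Y_{\BSC})]\le o(1)+k\,M^{-i}\,2^{(h(p*\eps)-h(\eps))n+o(n)}\le o(1)+k\,2^{-\Lambda(R,\eps)n+o(n)}\;.\]
This tends to zero if $k\le2^{(\Lambda(R,\eps)-\delta)n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}

In this section $\eta=1-R$. For a linear code $B\subseteq\bbF_2^r$, let $H_{\BSC}(B)$ and $H_{\BEC}(B)$ be the conditional entropies of a uniform codeword on BSC$(\eps)$ and BEC$(\eta)$. Put
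\[\Delta(B):=\frac{H_{\BSC}(B)-H_{\BEC}(B)}r\;.\]
The next lemma reduces $\Glin$ to a question about finite codes of any rate. Its construction is the one in Section~3.2 of~\cite{HKMU26}, with an arbitrary code in place of a repetition code.

\begin{lemma}\label{lem:sup}
$\Glin(R,\eps)=\sup_B\Delta(B)$, where $B$ ranges over binary linear codes of all lengths.
\end{lemma}

\begin{proof}
Let $C\subseteq\bbF_2^n$ be linear. By Claim~\ref{cl:concentration}, $\log(1/P(X|Y_{\BSC}))$ is within $n^{2/3}$ of $H_{\BSC}(C)$ with probability $1-o(1)$. So lists of size $2^{H_{\BSC}(C)+n^{2/3}}$ suffice. Conversely, for $t:=H_{\BSC}(C)-n^{2/3}$, a decoder with list size $k$ succeeds with probability at most
\[\Pr[P(X|Y_{\BSC})>2^{-t}]+k2^{-t}=o(1)+k2^{-t}\;.\]
Hence the best exponent for a linear family is $\limsup H_{\BSC}(C_n)/n$.

Revealing a bit lowers the entropy by at most one, so the conditional entropy on the BEC is $n$-Lipschitz in the erasure probability. A family achieving capacity therefore has $H_{\BEC}(C_n)=o(n)$. This proves $\Glin\le\sup_B\Delta(B)$.

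For the other direction, fix $B\subseteq\bbF_2^r$ and let $n$ be a large multiple of $r$. Let $A$ be the direct sum of $n/r$ copies of $B$, and put $\beta:=H_{\BEC}(B)/r$. The quantity $\dim A-\beta n$ is a mutual information over BEC$(\eta)$, so it is at most $Rn$. We can thus choose uniformly at random a subspace $A_0\subseteq A$, and then a subspace $C\supseteq A_0$ of $\bbF_2^n$, with
\[\dim A_0=\max\{0,\lfloor\dim A-\beta n-n^{3/4}\rfloor\}\;,\qquad\dim C=\lfloor Rn-n^{3/4}\rfloor\;.\]
A nonzero word of $A$ lies in $A_0$ with probability at most $2^{-\beta n-n^{3/4}}$. Given $A_0$, a word outside $A_0$ lies in $C$ with probability at most $2^{-\eta n-n^{3/4}}$.

Let $E\sim\eta$ be the erased set. The dimension of the subcode of $A$ supported on $E$ is a sum of independent bounded terms, with mean $\beta n$. With probability $1-o(1)$, this dimension is at most $\beta n+n^{2/3}$ and $|E|\le\eta n+n^{2/3}$. For such $E$, the expected number of nonzero words of $C$ supported on $E$ is at most $2\cdot2^{n^{2/3}-n^{3/4}}$. So some choice $C_n$ of $C$ has vanishing block error probability on BEC$(\eta)$. These codes form a family of rate $R$ that achieves capacity.

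For linear codes $A'\subseteq A''$, revealing the coset of $A'$ that contains the codeword shows that
\[H_{\BSC}(A')\le H_{\BSC}(A'')\le H_{\BSC}(A')+\dim A''-\dim A'\;.\]
Therefore $H_{\BSC}(C_n)\ge H_{\BSC}(A_0)\ge H_{\BSC}(A)-\beta n-o(n)=\Delta(B)n-o(n)$.
\end{proof}

Let $B_r\subseteq\bbF_2^r$ be the code of all words of even weight. On the BSC, its conditional entropy is the entropy of the noise given its parity. On the BEC, it is $\EE(|E|-1)_+$. That is,
\begin{equation}\label{eq:parity}
H_{\BSC}(B_r)=rh(\eps)-h\Big(\frac{1-\theta^r}2\Big)\;,\qquad H_{\BEC}(B_r)=r\eta-1+R^r\;.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:linear}, part 1]
Applying Lemma~\ref{lem:sup} to the two linear codes of length one gives $\Glin\ge\max\{0,R-1+h(\eps)\}$. If $\eta\le z^2$, equality follows from Theorem~\ref{thm:general} and Claim~\ref{cl:shape}. If $\eta\ge z$, apply part~2 of Theorem~\ref{thm:entropy} with erasure probability $z$. Since more erasures can only increase the entropy, $\Delta(B)\le0$ for every $B$, and equality holds again.

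Now let $z^2<\eta<z$. The upper bounds follow from Lemma~\ref{lem:sup} and Theorems~\ref{thm:entropy} and~\ref{thm:general}. By~\eqref{eq:parity} and the Taylor series of $h$,
\[\Delta(B_r)\ge R-1+h(\eps)+\frac1r\Big(\frac{\theta^{2r}}{2\ln2}-R^r\Big)\;.\]
Since $\theta^2>R$, the last term is positive for large $r$. Finally, let $K_r$ be the repetition code of length $r$. Then $H_{\BEC}(K_r)=\eta^r$, while $H_{\BSC}(K_r)^{1/r}\to z$ by Proposition~2 in~\cite{HKMU26}. So $\Delta(K_r)>0$ for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}, part 2]
By Lemma~\ref{lem:sup} and Theorem~\ref{thm:entropy}, $\Delta(B_r)\le\Glin\le\Lambda^*$ for every $r$. Take $r:=\lfloor\eps/\eta^2\rfloor\ge\eps/(2\eta^2)$. The noise has odd parity with probability at most $r\eps\le1/4$. Using $x\log(1/x)\le h(x)\le x\log(e/x)$,
\[H_{\BSC}(B_r)\ge rh(\eps)-h(r\eps)\ge r\eps\log(r/e)\;,\qquad H_{\BEC}(B_r)\le\binom r2\eta^2\le\frac{r\eps}2\;.\]
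Hence $\Glin\ge\eps\log(\eps/\eta^2)-O(\eps)$.

To bound $\Lambda^*$, take $q=2$ and choose $\eps'<1/2$ with $\eps'^2+(1-\eps')^2=2^{-\eta}$. Then $(1-2\eps')^2=2^R-1$. Also $2\eps'(1-\eps')=1-2^{-\eta}\in[\eta/2,\eta]$, so $\eta/4\le\eps'\le\eta$. For $t:=(1-2p)^2\in[0,1]$, concavity of $(1+t)^R$ gives
\[Rh_2(p)-h_2(p*\eps')=-\eta+\log\frac{1+(2^R-1)t}{(1+t)^R}\le-\eta\;.\]
Therefore
\begin{align*}
\Lambda^*(R,\eps)&\le h(\eps)+2d(\eps\|\eps')-\eta
=-h(\eps)+2\eps\log\frac1{\eps'}+2(1-\eps)\log\frac1{1-\eps'}-\eta\\
&\le\eps\log\frac\eps{\eps'^2}+\log\Big(1+\frac{\eps'^2}{(1-\eps')^2}\Big)
\le\eps\log\frac\eps{\eta^2}+4\eps+O(\eta^2)\;.
\end{align*}
The proof is complete, since $\eta^2\le\eps$.
\end{proof}

\begin{remark}
Part~2 shows how much linearity can save at high rates. Fix $1<a<2$, let $\eps=\eta^a$, and let $\eta\to0$. Then $\Glin=(2-a+o(1))\,\eps\log(1/\eta)$. On the other hand, concavity gives $h(p*\eps)\le h(p)+\eps\log(1/p)$, so $\Gamma\ge\eps\log(p/\eps)-\eta h(p)$ for every $0<p\le1/2$. The choice $p=\eps/(\eta\log(1/\eps))$ yields $\Gamma\ge(1-o(1))\,\eps\log(1/\eta)$. In this regime the exponent for linear codes is thus at most $2-a+o(1)$ times the exponent of~\cite{KH24}.
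\end{remark}

\end{document}
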